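\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\ce}{{\between}}
\newcommand{\dg}{\mathbf{a}}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\wtt}{\mathrm{wtt}}
\newcommand{\Strat}{\mathit{Strat}}
\newcommand{\cD}{\mathsf{D}}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\cQ}{\mathsf{Q}}
\newcommand{\cR}{\mathsf{R}}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{When Are Contradictions and Counterexamples Needed? A Dichotomy for Dialectical Systems in the C.E.\ Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Dichotomy for Dialectical Systems}
\institute{}
\maketitle

\begin{abstract}
A dialectical system models an agent that seeks a consistent set of beliefs by trial and error. A d-dialectical system discards beliefs that lead to contradictions, a p-dialectical system replaces beliefs that meet counterexamples, and a q-dialectical system does both. Andrews and San Mauro recently completed the proof that the three models have strictly increasing power.

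We determine exactly where these differences occur. Fix a nonzero computably enumerable (c.e.) Turing degree. If it is contiguous, then the three models have the same limiting belief sets in that degree, and these include every set in the degree that is maximal consistent for some effective consequence operator. If it is not contiguous, then the four classes are all distinct in that degree.

As an application, we show that a c.e.\ degree is contiguous if and only if each of its sets is truth-table equivalent to a c.e.\ set. In particular, every contiguous degree is strongly contiguous, which answers a question of Downey.
\end{abstract}

\section{Introduction}

An agent that cannot decide consistency has to adopt its beliefs provisionally and correct them as errors come to light. Dialectical systems, which go back to Magari \cite{Magari}, describe such an agent. It reads a computable list of arguments and accepts each in turn. When it detects a problem, it returns to the earliest point at which the problem is visible. The arguments that survive form its \emph{limiting belief set}.

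There are three versions of the model \cite{dial1,dial2,dial3}. Magari's d-dialectical systems detect contradictions and excise the offending argument. The p-dialectical systems detect counterexamples and replace the argument by another. The q-dialectical systems have both responses. Amidei, Andrews, Pianigiani, San Mauro, and Sorbi \cite{dial3} showed that p-dialectical systems reach more belief sets than d-dialectical ones. Andrews and San Mauro \cite{AS} showed that q-dialectical systems reach more still.

These theorems give examples of belief sets for which a richer form of revision is necessary. They do not say which \emph{information} can give rise to such examples. The information in a belief set is measured by its Turing degree, and all three models realize exactly the computably enumerable (c.e.) degrees \cite{dial2,dial3}. So we ask in which c.e.\ degrees an agent gains something from counterexamples, and in which it gains something further from contradictions. We also ask when the two together suffice for the task of repairing an inconsistent knowledge base \cite[Section 3]{AS}. Call a set a \emph{repair} if it is maximal consistent for some effective consequence operator. Every infinite limiting belief set is a repair. In which c.e.\ degrees does the converse hold?

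The three questions have the same dividing line. A c.e.\ degree is \emph{contiguous} if all of its c.e.\ sets are weak truth-table equivalent \cite{LS}. Our main result, Theorem~\ref{thm:main}, states the following for every nonzero c.e.\ degree $\dg$.
\begin{itemize}
\item If $\dg$ is contiguous, then every repair in $\dg$ is already the limiting belief set of a d-dialectical system.
\item If $\dg$ is not contiguous, then the d-dialectical sets, the p-dialectical sets, the q-dialectical sets, and the repairs in $\dg$ form a strictly increasing chain.
\end{itemize}
As in the earlier comparisons, we compare limiting belief sets, so a simulating system may choose its own list and its own consequence operator.

The dichotomy also has consequences for classical computability theory (Theorem~\ref{thm:degrees}). A c.e.\ degree is contiguous exactly when every set in it, c.e.\ or not, is truth-table equivalent to a c.e.\ set. Hence a contiguous degree consists of a single weak truth-table degree. This answers a question of Downey, whose history we recall in Section~\ref{sec:related}.

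Sections~\ref{sec:background} and~\ref{sec:repairs} contain the definitions and elementary facts. Section~\ref{sec:main} proves the two theorems, and Section~\ref{sec:discussion} discusses their consequences.

\section{Background}\label{sec:background}

We identify a set with its characteristic sequence. We write $X\res n$ for the first $n$ entries of $X$, and $\sigma\preceq X$ when $\sigma$ is a prefix of $X$. For a c.e.\ set $C$, the finite set $C_s$ is the part enumerated by stage $s$. We fix a computable pairing bijection with $\langle i,t\rangle\ge t$.

An oracle computation has \emph{use at most} $u$ if all of its queries are below $u$. We write $X\le_\wtt Y$ (weak truth-table reducibility) if $Y$ computes $X$ with a computable bound on the use. A truth-table (tt) reduction is one that halts on every oracle; its use has a computable bound independent of the oracle. A c.e.\ degree is \emph{contiguous} if its c.e.\ members are all wtt-equivalent, and \emph{strongly contiguous} if all of its members are. For movable markers, permitting, and other standard methods, see \cite{Soare}.

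\subsection{Consequence operators}

We use the presentation of \cite{AS}. As in \cite{dial1,dial3}, the arguments are the natural numbers. The symbols $\bot$ and $\ce$ stand for contradiction and counterexample.

\begin{definition}
An \emph{approximated consequence operator} is a computable map $H$ that assigns a finite set $H(s,F)\subseteq\nat\cup\{\bot,\ce\}$ to each $s\in\nat$ and finite $F\subseteq\nat$. It is required to be monotone in both variables and to satisfy $F\subseteq H(s,F)$. Moreover, letting $H^\infty(X)$ be the union of the sets $H(s,F)$ over all $s$ and all finite $F\subseteq X$, we require $H^\infty(H^\infty(X)\cap\nat)=H^\infty(X)$.

A set $X$ is \emph{consistent} if $H^\infty(X)$ contains neither $\bot$ nor $\ce$.
\end{definition}

We always assume that $\emptyset$ is consistent. A set is consistent exactly when its finite subsets are, and the inconsistent finite sets form a c.e.\ family.

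\subsection{Dialectical systems}

\begin{definition}
A \emph{q-dialectical system} $\Gamma$ consists of a computable permutation $a_0,a_1,\ldots$ of $\nat$, called its \emph{list}, an approximated consequence operator $H$, and a computable function $r\colon\nat\to\nat$ with $r^k(x)\ne x$ for all $x$ and all $k\ge1$. It is \emph{p-dialectical} if $\bot\notin H^\infty(\nat)$, and \emph{d-dialectical} if $\ce\notin H^\infty(\nat)$.
\end{definition}

The \emph{run} of $\Gamma$ is a sequence of strings $\sigma_s$ over $\nat\cup\{\ast\}$, with $\sigma_0$ empty. Write $\ran(\sigma)$ for the set of numbers occurring in $\sigma$. If $H(s,\ran(\sigma_s))$ contains neither $\bot$ nor $\ce$, then $\sigma_{s+1}$ is $\sigma_s$ followed by $a_{|\sigma_s|}$. Otherwise, take the least $k$ for which $H(s,\ran(\sigma_s\res(k+1)))$ contains one of the two symbols.
\begin{itemize}
\item \emph{Excision:} if it contains $\bot$, then $\sigma_{s+1}$ is $\sigma_s\res k$ followed by $\ast$.
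\item \emph{Replacement:} if not, then $\sigma_{s+1}$ is $\sigma_s\res k$ followed by $r(\sigma_s(k))$.
\end{itemize}

\subsection{Limiting belief sets}

Position $n$ \emph{settles} if $\sigma_s(n)$ is eventually defined and constant, possibly with value $\ast$. The \emph{limiting belief set} $B_\Gamma$ consists of the numbers on which some position settles. We call a set d-, p-, or q-dialectical if it is the limiting belief set of a system of that kind.

We will use the following description of the run, familiar from \cite{dial1,dial3}. Suppose that the positions below $n$ settle, and let $L_n$ be the set of numbers on which they settle. Then $L_n$ is consistent, since an inconsistency would eventually disturb one of these positions. When the last of them takes its final value, the string has length $n$. From then on, position $n$ runs through an initial segment of
\[
a_n,\ r(a_n),\ r^2(a_n),\ \ldots,
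\]
possibly followed by $\ast$. We say that these arguments are \emph{tested at $n$}. A tested argument $x$ is kept forever if $L_n\cup\{x\}$ is consistent. Otherwise it is eventually excised or replaced.

\begin{lemma}\label{lem:run}
If $B=B_\Gamma$ is infinite, then every position settles and $B$ is maximal consistent. For $x$ tested at $n$, the following are equivalent: $x$ is kept; $L_n\cup\{x\}$ is consistent; $x\in B$.
\end{lemma}

\begin{proof}
A least unsettled position would undergo infinitely many replacements. All later positions would then be undefined infinitely often, and $B$ would be finite. Thus $B=\bigcup_nL_n$, which is consistent. The equivalences follow, since $x\in B$ implies $L_n\cup\{x\}\subseteq B$. Each $a_n$ is tested at $n$, so $B\cup\{a_n\}$ is inconsistent whenever $a_n\notin B$. \qed
\end{proof}

\subsection{Related work}\label{sec:related}

The Turing degrees of the limiting belief sets are exactly the c.e.\ degrees, for each of the three models \cite{dial2,dial3}. The sets themselves are compared in the following theorem.

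\begin{theorem}[\cite{dial3,AS}]
Some p-dialectical set is not d-dialectical, and some q-dialectical set is not p-dialectical.
\end{theorem}

Contiguity comes from a different line of research. Ladner and Sasso \cite{LS} showed that there is a nonzero contiguous degree below every nonzero c.e.\ degree. Downey and Lempp \cite{DL} proved that contiguity is definable in the partial order of c.e.\ degrees by a local distributivity property. Ambos-Spies and Fejer gave another such characterization.

\begin{theorem}[\cite{AF}]\label{thm:AF}
A c.e.\ degree is noncontiguous if and only if it is the top of a lattice embedding of the pentagon $N_5$ into the c.e.\ degrees.
\end{theorem}

Downey \cite{Downey} constructed a nonzero strongly contiguous degree, and he raised the following question (see \cite{DL}).

\begin{question}\label{q:Downey}
Is every contiguous degree strongly contiguous?
\end{question}

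A positive answer was claimed in \cite{DL}. After an observation of Nies, that claim became the subject of a corrigendum \cite{DLc}. The argument of \cite{DL} gives wtt-reductions \emph{from} arbitrary sets in the degree \emph{to} its c.e.\ sets. Strong contiguity also requires reductions in the opposite direction, and we know of no proof of their existence in the literature.

\section{Repairs of a Knowledge Base}\label{sec:repairs}

\begin{definition}
A set $B\subseteq\nat$ is a \emph{repair} if it is maximal consistent for some approximated consequence operator. For a degree $\dg$, let $\cD(\dg)$, $\cP(\dg)$, $\cQ(\dg)$, and $\cR(\dg)$ be the classes of d-dialectical sets, p-dialectical sets, q-dialectical sets, and repairs of degree $\dg$, respectively.
\end{definition}

We will specify operators by computably enumerating \emph{conflicts}. A conflict is a nonempty finite set of arguments labelled $\bot$ or $\ce$. The associated operator lets $H(s,F)$ be $F$ together with the labels of all conflicts contained in $F$ and enumerated by stage $s$. This is an approximated consequence operator, and a set is consistent exactly when it contains no conflict.

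\begin{lemma}\label{lem:incl}
For $\dg\ne\mathbf 0$, we have $\cD(\dg)\subseteq\cP(\dg)\subseteq\cQ(\dg)\subseteq\cR(\dg)$.
\end{lemma}

\begin{proof}
The second inclusion holds by definition, and the third by Lemma~\ref{lem:run}. For the first (compare \cite[Theorem 2.1]{dial3}), take a d-dialectical system with infinite limiting belief set $B$. Change $\bot$ to $\ce$, and let $r(a_i)=a_{i+1}$. By induction, position $n$ of the new system settles on the first $a_i\in B$ with $i\ge n$. Indeed, $L_n$ is a subset of $B$ containing all members of $B$ listed before $a_i$. Hence $a_n,\ldots,a_{i-1}$ are rejected and $a_i$ is kept. \qed
\end{proof}

The next lemma is the standard left-cut argument.

\begin{lemma}\label{lem:tt}
Every infinite d-dialectical set is tt-equivalent to a c.e.\ set.
\end{lemma}

\begin{proof}
Let $B$ be the set. Call a binary string $\nu$ consistent if $\{a_i:\nu(i)=1\}$ is consistent. By Lemma~\ref{lem:run}, $\beta_n=B(a_0)\cdots B(a_{n-1})$ is the lexicographically greatest consistent string of length $n$. The set $V=\{\nu:\nu>_{\rm lex}\beta_{|\nu|}\}$ is tt-equivalent to $B$. It is c.e., because $\nu\in V$ exactly when all strings $\nu'\ge_{\rm lex}\nu$ of the same length are inconsistent. \qed
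\end{proof}

\section{The Main Theorem}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\dg$ be a nonzero c.e.\ degree.
\begin{enumerate}
\item If $\dg$ is contiguous, then $\cD(\dg)=\cP(\dg)=\cQ(\dg)=\cR(\dg)$.
\item If $\dg$ is not contiguous, then $\cD(\dg)\subsetneq\cP(\dg)\subsetneq\cQ(\dg)\subsetneq\cR(\dg)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:degrees}
For a c.e.\ degree $\dg$, the following are equivalent:
\begin{enumerate}
\item $\dg$ is contiguous;
\item $\dg$ is strongly contiguous;
\item every set in $\dg$ is tt-equivalent to a c.e.\ set.
\end{enumerate}
\end{theorem}

Section~\ref{sec:collapse} proves the first part of Theorem~\ref{thm:main}, and Sections~\ref{sec:dp}--\ref{sec:apply} prove the second. Theorem~\ref{thm:degrees} is deduced in Section~\ref{sec:degrees}.

\subsection{The collapse in contiguous degrees}\label{sec:collapse}

Let $\dg\ne\mathbf0$ be contiguous, and let $B\in\dg$ be a repair. By Lemma~\ref{lem:incl}, it suffices to show that $B$ is d-dialectical. Fix a c.e.\ set $C\in\dg$ and a functional $\Psi$ with $\Psi^C=B$.

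\subsubsection*{An informal description.}
A d-dialectical system can reject $y$ only on the strength of beliefs listed before $y$. We must therefore place the reasons for rejecting $y$ in advance, although a Turing reduction does not tell us where to find them.

We arrange the guesses about $C$ and $B$ into a ladder, in which the beliefs proposed by each rung, if correct, guarantee the rung below. This is a variant of the usual true-stage construction. When a rung is found to be false, beliefs that have already been listed will locate the last true rung, but only up to a small error. We remove this error by looking at every third rung. Each of the three residue classes of rungs has degree $\dg$, so contiguity lets each of them compute $B$ with bounded use. For one of the three, the error makes no difference.

\subsubsection*{Ladders.}
Since $B$ is a repair, $x\notin B$ exactly when $F\cup\{x\}$ is inconsistent for some finite $F\subseteq B$. Thus the negative answers in a computation of $C$ from $B$ can be verified from positive information about $B$. It follows that there is a c.e.\ set $G$ of pairs such that
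\[
n\notin C\iff (n,F)\in G\text{ for some finite }F\subseteq B .
\]

For a binary string $\tau$, let $\ell(\tau)$ be the greatest $\ell\le|\tau|$ such that $\Psi^\tau$ halts within $|\tau|$ steps on each input below $\ell$. Let
\[
F(\tau)=\{y<\ell(\tau):\Psi^\tau(y)=1\}.
\]
Say that $\tau$ \emph{confirms} $\pi$ if $\pi\preceq\tau$, $\ell(\pi)<\ell(\tau)$, and for each $n$ with $\pi(n)=0$ there is a pair $(n,F)\in G_{|\tau|}$ with $F\subseteq F(\tau)$. This relation is decidable.

The \emph{ladder} of a finite or infinite binary sequence is defined as follows. Rung $0$ is the empty string. Rung $i+1$ is the shortest prefix of the sequence that confirms rung $i$, if there is one. Every prefix of $C$ is confirmed by all sufficiently long prefixes of $C$, so $C$ has an infinite ladder $\tau_0,\tau_1,\ldots$.

Let $\tau_i^t$ be rung $i$ of the ladder of $C_t\res t$. Any assertion about $\tau_i^t$ includes the assertion that it is defined, which is decidable. Call $\tau_i^t$ \emph{true} if it is a prefix of $C$, and \emph{false} otherwise. Since $C$ is c.e., and since a rung determines the ladder up to itself, we have the following facts.
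\begin{description}
\item[(L1)] If $t\le s\le s'$ and $\tau_i^t\preceq C_{s'}$, then $\tau_i^s=\tau_i^t$. A true rung $\tau_i^t$ equals $\tau_i$, and $\tau_i^t=\tau_i$ for all large $t$.
\item[(L2)] The rung $\tau_i^t$ is false exactly when $\tau_i^t\not\preceq C_s$ for some $s\ge t$. The same then holds at all later stages.
\item[(L3)] If $\tau_i^t$ is true, then $F(\tau_i^t)=B\cap[0,\ell(\tau_i^t))$.
\item[(L4)] If $F(\tau_{i+1}^t)\subseteq B$, then $\tau_i^t$ is true.
\end{description}
For (L4), the ones of $\tau_i^t$ are correct because $C_t\subseteq C$, and its zeros are correct by confirmation.

Let $T=\{\langle i,t\rangle:\tau_i^t\text{ is true}\}$. For $j<3$, let
\[
T^{(j)}=\{\langle i,t\rangle\in T: i\equiv j \pmod 3\}.
\]
These four sets are co-c.e.\ by (L2). Each is computable from $C$, and each computes $C$ because it identifies arbitrarily long prefixes of $C$. By contiguity, they are wtt-equivalent.

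The next lemma is an instance of the direction treated by Downey and Lempp \cite{DL,DLc}. We include a direct proof.

\begin{lemma}\label{lem:top}
$B\le_\wtt T$.
\end{lemma}

\begin{proof}
Let $T_s=\{\langle i,t\rangle:t\le s\text{ and }\tau_i^t\preceq C_s\}$. For each $v$, the sets $T_s\res v$ with $s\ge v$ decrease to $T\res v$. Let $(\Theta_e,\theta_e)$ enumerate all pairs consisting of a functional and a partial computable function.

We enumerate a set $U$. Assign to each pair $(e,n)$ its own $n+2$ \emph{witnesses}. Say that $(e,n)$ is \emph{matched at $s$} if $e\le s$ and, for each of its witnesses $w$, we see within $s$ steps that $\theta_e(w)\le s$ and that $\Theta_e^{T_s}(w)=U_s(w)$ with use at most $\theta_e(w)$. Say that $n$ \emph{falls at $s$} if $\tau_n^s$ is defined and is not a prefix of $C_{s+1}$. Whenever $(e,n)$ is matched at $s$ and $n$ falls at $s$, put an unused witness of $(e,n)$ into $U_{s+1}$, if one is left.

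We claim that one is always left. Let $s_1<s_2<\cdots$ be the stages at which a witness of $(e,n)$ is used, and let $v\le s_1$ be the maximum of $\theta_e$ on these witnesses. The output of $\Theta_e$ on the witness used at $s_k$ changes between $s_k$ and $s_{k+1}$. Hence $T_{s_k}\res v\ne T_{s_{k+1}}\res v$. For $s>s_1$, let $i(s)$ be the greatest $i$ with $\tau_i^{s_1}\preceq C_s$. Then $i(s)<n$, and $i(s)$ is nonincreasing in $s$. By (L1),
\[
T_s\res v=\{\langle i,t\rangle<v: i\le i(s)\text{ and }\tau_i^t=\tau_i^{s_1}\}.
\]
So $n>i(s_2)>i(s_3)>\cdots$, and at most $n+1$ witnesses are used.

The oracle $C$ can find a stage after which $n$ never falls, so $U\le_TC$. Hence the c.e.\ set $U\oplus C$ lies in $\dg$, and contiguity gives $U\le_\wtt T$. Fix $(\Theta_e,\theta_e)$ witnessing this reduction.

Given $n$, let $v$ be the maximum of $\theta_e$ on the witnesses of $(e,n)$. Using $T\res v$, find a stage $s$ at which $(e,n)$ is matched, $T_s\res v=T\res v$, and $\tau_n^s$ is defined. Then $U_s$ agrees with $U$ on the witnesses, and $(e,n)$ is matched at all later stages. If $n$ fell at a stage $s'\ge s$, another witness would enter $U$, which is impossible. So $\tau_n^s$ is true. Since $\ell(\tau_n^s)\ge n$, (L3) gives $B\res n$. \qed
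\end{proof}

We may therefore fix functionals $\Delta_0,\Delta_1,\Delta_2$ and a nondecreasing computable function $\delta$ such that $\Delta_j$ computes $B(y)$ from $T^{(j)}$ with use at most $\delta(y)$. When $i\ge3$ and $\tau_i^t$ is defined, consider the finite set
\[
Z(i,t)=\{\langle i',t'\rangle: t'\le t,\ \ i'\equiv i\ (\mathrm{mod}\ 3),\ \ \tau_{i'}^{t'}\preceq\tau_{i-3}^t\}.
\]

\begin{lemma}\label{lem:thin}
If $\tau_{i-3}^t$ is true and $\tau_i^t$ is false, then $Z(i,t)\res t=T^{(i\bmod 3)}\res t$.
\end{lemma}

\begin{proof}
Prefixes of a true rung are prefixes of $C$, which gives one inclusion. Conversely, suppose that $\langle i',t'\rangle<t$ belongs to $T^{(i\bmod3)}$. By (L1), $\tau_{i'}^t=\tau_{i'}^{t'}$ is true, so $i'<i$. Since $i'\equiv i\pmod 3$, we have $i'\le i-3$. Hence $\tau_{i'}^{t'}\preceq\tau_{i-3}^t$. \qed
\end{proof}

\subsubsection*{The d-dialectical system.}
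We enumerate two kinds of conflict, all labelled $\bot$.
\begin{description}
\item[(C1)] $F(\tau_{k+1}^t)\cup\{y\}$, whenever $\tau_{k+1}^t$ is defined, $y<\ell(\tau_k^t)$, and $y\notin F(\tau_k^t)$.
\item[(C2)] $F(\tau_{i-2}^t)\cup\{y\}$, whenever $i\ge3$, $\tau_i^t$ is false, $\delta(y)\le t$, and $\Delta_{i\bmod3}^{Z(i,t)}(y)=0$ with use at most $\delta(y)$.
\end{description}
By (L2), these conditions are c.e.

The list is built in steps $x=0,1,2,\ldots$. Fix $t_0$ such that $\tau_2^{t_0}$ is true. At step $x$, search for $t\ge t_0$ and $k\ge1$ such that $\tau_{k+1}^t$ is defined and
\begin{equation}\label{eq:search}
\ell(\tau_{k-1}^t)\le x<\ell(\tau_k^t),\qquad \delta(\ell(\tau_{k+1}^t))\le t .
\end{equation}
The search ends, since the ladder of $C$ supplies such a $k$ for all large $t$. Append to the list all members of $F(\tau_{k+1}^t)$ not yet listed. Then append $x$, if it is still unlisted. This defines a computable permutation of $\nat$. The replacement function plays no role; take $r(x)=x+1$.

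\subsubsection*{Verification.}
First, $B$ contains no conflict. In (C1), if $F(\tau_{k+1}^t)\subseteq B$, then $\tau_k^t$ is true by (L4), so $y\notin B$ by (L3). In (C2), if $F(\tau_{i-2}^t)\subseteq B$, then $\tau_{i-3}^t$ is true. By Lemma~\ref{lem:thin}, the computation in (C2) receives correct answers, so again $y\notin B$.

Second, each $y\notin B$ forms a conflict with members of $B$ listed before it. Suppose that $y$ is listed at step $x$, and let $t,k$ be the numbers found at that step.
\begin{itemize}
\item \emph{Case 1: $\tau_{k+1}^t$ is true.} Then $F(\tau_{k+1}^t)\subseteq B$, so $y=x$ and all of $F(\tau_{k+1}^t)$ precedes $y$. By (\ref{eq:search}) and (L3), $F(\tau_{k+1}^t)\cup\{y\}$ is a conflict of kind (C1).
\item \emph{Case 2: $\tau_{k+1}^t$ is false.} Let $i$ be least such that $\tau_i^t$ is false. Then $3\le i\le k+1$. Since $y<\ell(\tau_{k+1}^t)$, we have $\delta(y)\le t$. By Lemma~\ref{lem:thin}, $F(\tau_{i-2}^t)\cup\{y\}$ is a conflict of kind (C2). The rung $\tau_{i-2}^t$ is true and $i-2\le k-1$, so $F(\tau_{i-2}^t)\subseteq B\cap[0,x)$. All of these numbers were listed before step $x$.
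\end{itemize}
By induction along the list, the system keeps every member of $B$ and excises every nonmember. This proves Theorem~\ref{thm:main}(1).

\subsection{Where counterexamples are needed}\label{sec:dp}

From here through Section~\ref{sec:apply}, let $\dg$ be a noncontiguous c.e.\ degree. Fix c.e.\ sets $A,C\in\dg$ with $A\not\le_\wtt C$, and a functional $\Psi$ with $\Psi^C=A$.

\begin{proposition}\label{prop:dp}
$\cD(\dg)\ne\cP(\dg)$.
\end{proposition}

\begin{proof}
Let $Y$ consist of the pairs $\langle k,s\rangle$ such that $\Psi^{C_s}(k)$ halts within $s$ steps and $C_s$ agrees with $C$ on its queries. Then $Y$ is co-c.e.\ and $Y\le_\wtt C$. For each $k$, we have $\langle k,s\rangle\in Y$ for all large $s$. Put $B=A\oplus Y$, which lies in $\dg$. Write $x_k=2k$ and $y_{k,s}=2\langle k,s\rangle+1$.

Choose a list in which $y_{k,0}$ precedes $x_k$ for every $k$. Let $r(x_k)=y_{k,0}$ and $r(y_{k,s})=y_{k,s+1}$. The conflicts, all labelled $\ce$, are:
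\begin{itemize}
\item $\{y_{k,s}\}$, if $\langle k,s\rangle\notin Y$;
\item $\{x_k,y_{k,s}\}$, if $\Psi^{C_s}(k)=0$ within $s$ steps.
\end{itemize}
The set $B$ contains no conflict. Inductively, every position settles on the first member of $B$ that it tests. Indeed, each $y_{k,s}\notin B$ is rejected outright. When $x_k$ is tested, the position of $y_{k,0}$ has settled on some $y_{k,s}\in B$, so $x_k$ is rejected if $k\notin A$. Thus $B$ is p-dialectical.

Suppose that $B$ is the limiting belief set of a d-dialectical system with list $(a_n)$. We compute $B(a_n)$ from $Y$ by recursion on $n$, so $L_n$ is already known. If $a_n$ is odd, ask $Y$. If $a_n=2k$, wait until $k$ enters $A$ or $L_n\cup\{a_n\}$ is seen to be inconsistent. Exactly one of these happens, and it determines $B(a_n)$. The queries depend only on the list. Hence $A\le_\wtt Y\le_\wtt C$, a contradiction. \qed
\end{proof}

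\subsection{Diagonalizing in two moves}\label{sec:game}

The remaining separations come from one construction.

\subsubsection*{An informal description.}
We start from the three-argument device of Andrews and San Mauro \cite{AS}. Suppose that $a,b,c$ are listed in this order and that $r(a)=c$. Excising $a$ leaves $b$ ahead of $c$, while replacing $a$ puts $c$ ahead of $b$. A p-dialectical opponent has no such choice, so we can predict which of $b,c$ it will test first.

We compress the resulting strategy into two moves. The first removes $a$ and keeps only the other one of $b,c$. The opponent must then refute the argument that it tests first. If it does, the second move adopts that argument.

The new difficulty is to make both moves inside the prescribed degree. We use first moves to code $C$, and we make second moves when $A$ permits. If the permission never comes at a useful time, we obtain $A\le_\wtt C$.

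\subsubsection*{Challenges.}
Fix a partition of $\nat$ into \emph{blocks} $I_j=[h_j,h_{j+1})$, where $j\mapsto h_j$ is computable and each block has at least three elements. Call $h_j$ the \emph{head} of $I_j$, and call its other elements \emph{options}.

\begin{definition}
Let $K\subseteq[0,h_j)$. A \emph{challenge at} $(j,K)$ is a triple $(y,m,W)$, where $y$ is an option of $I_j$, $m\in\nat$, and $W$ is a set of options of $I_j$ other than $y$, given by a c.e.\ index. A set $B$ \emph{wins} the challenge if
\begin{itemize}
\item $B\cap[0,h_j)=K$ and $[h_{j+1},m]\subseteq B$, and
\item either $W=\emptyset$ and $B\cap I_j=\{y\}$, or $B\cap I_j=\{x\}$ for some $x\in W$.
\end{itemize}
A \emph{challenger} is a total computable function that assigns to each such pair $(j,K)$ a challenge at $(j,K)$.
\end{definition}

\begin{proposition}\label{prop:game}
There is a repair $B\in\dg$ that wins at least one challenge of every challenger. If all blocks have exactly three elements, then $B$ is q-dialectical.
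\end{proposition}

\subsubsection*{The construction.}
Let $\chi_0,\chi_1,\ldots$ enumerate the partial computable functions that assign challenges to pairs $(j,K)$. Strategy $\Strat_e$ works against $\chi_e$, and smaller indices have higher priority. It has a counter $k_e$ and a restraint $\rho_e$. Both start at $0$ and never decrease.

We maintain a current set, initially $\nat$, and markers $\gamma(0)<\gamma(1)<\cdots$, initially $\gamma(n)=n$. Let $K(n)$ be the part of the current set below the block $I_{\gamma(n)}$. To \emph{move at $n$ to $x$}, where $x$ is an option of $I_{\gamma(n)}$, we do the following.
\begin{itemize}
\item Make the current set equal to $K(n)\cup\{x\}\cup[h_{\gamma(n)+1},\infty)$.
\item Increase all $\gamma(n')$ with $n'>n$ by the same large amount. Their new blocks must lie above every block on which a move has been made, and above the bound $m$ of every challenge used so far, including in this move.
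\end{itemize}

A strategy may open an \emph{attack} at a number $n$, using a challenge $(y,m,W)$. The attack is \emph{live} until a move is made at some $n'<n$ or the attack is cancelled in Step~3. It is \emph{ahead} at stage $s$ if $W_s=\emptyset$ or if it has been completed in Step~2.

Enumerate $C$ so that $C_0=\emptyset$ and exactly one new number enters at each stage $s\ge1$. Stage $s\ge 1$ has three steps.

\smallskip
\textbf{Step 1.} Let $n$ enter $C$ at stage $s$. Let $e$ be least with $n<\rho_e$. If $e$ exists and $\chi_e(\gamma(n),K(n))$ returns $(y,m,W)$ within $s$ steps, then $\Strat_e$ opens an attack at $n$ with this challenge, and we move at $n$ to $y$. Otherwise we move at $n$ to the least option. In either case, this is a \emph{first move}.

\smallskip
\textbf{Step 2.} Consider the live, uncompleted attacks for which $W_s\ne\emptyset$ and some number below the stage at which the attack was opened enters $A$ at stage $s$. If there are any, take the one at the least number $n$. Move at $n$ to a member of its set $W_s$, and declare it \emph{completed}. This is a \emph{second move}.

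\smallskip
\textbf{Step 3.} Call $\Strat_e$, for $e\le s$, \emph{ready} if
\begin{itemize}
\item it has no live attack that is ahead;
\item $\Psi^{C_s}(k_e)$ halts within $s$ steps, say with use $u$; and
\item $\chi_e(\gamma(n),K(n))$ halts within $s$ steps for each $n<u$.
\end{itemize}
If some strategy is ready, then the ready strategy $\Strat_e$ of highest priority \emph{certifies $k_e$ with use $u$}. It sets $\rho_e:=\max(\rho_e,u)$, increases $k_e$ by one, and cancels all attacks of lower-priority strategies.

\subsubsection*{Verification.}
There are at most two moves at each $n$. Only moves at numbers below $n$ change $\gamma(n)$ or $K(n)$, so both reach limits. A block $I_j$ is affected only by moves at numbers $n\le j$, since $\gamma(n)\ge n$. Thus the current set converges to a set $B$. By the way markers are increased, a block receives at most one first move, and it lies entirely in the current set until that move.

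\begin{lemma}\label{lem:noreturn}
Let $B'$ be the current set at some moment. If a move is later made on a block $I_i$ with $i\le j$, then $B'\cap[0,h_{j+1})\not\subseteq B$.
\end{lemma}

\begin{proof}
Take the least such $i$. Then $B\cap I_i$ is the singleton chosen by the last move on $I_i$. If the first move on $I_i$ has not yet occurred at the given moment, then $I_i\subseteq B'$. Otherwise the later move is a second move, so its attack is live at the given moment. In that case $B'$ contains the option $y$, which the second move discards. \qed
\end{proof}

\begin{lemma}
$B\equiv_TC$.
\end{lemma}

\begin{proof}
If $n\notin C$, there is no move at $n$. If $n$ enters $C$ at stage $t$, there is no move at $n$ after both stage $t$ and the last change of $A\res t$. As $A\le_TC$, the oracle $C$ can bound the stages of all moves at numbers $n\le j$, and so it computes $B\cap I_j$.

Conversely, given $n$, use $B$ to find a stage $s$ at the end of which the part of the current set below $h_{\gamma(n)+1}$ is contained in $B$. Such a stage exists by convergence. By Lemma~\ref{lem:noreturn}, no later move is made at a number $\le n$. Hence $C(n)=C_s(n)$. \qed
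\end{proof}

\begin{lemma}\label{lem:finite}
Each strategy certifies only finitely many numbers.
\end{lemma}

\begin{proof}
Suppose that $e$ is least such that $\Strat_e$ certifies every number. Let $\rho$ be the maximum of the final restraints of the higher-priority strategies, or $0$ if $e=0$. Choose $s^*$ after which those strategies do not certify and no move is made at a number below $\rho$. We show that $A\le_\wtt C$.

All but finitely many $k$ are certified by $\Strat_e$ at a stage $s>s^*$. For such $k$, we can compute $s$ and the associated use $u$. We compute $A(k)$ from $C\res u$. If $C_s\res u=C\res u$, then $A(k)=\Psi^{C_s}(k)$. Otherwise, find the least $n<u$ that enters $C$ after stage $s$, and the stage $t$ at which it enters. Note that $n\ge\rho$ and $k<t$.

We claim that no second move is made at a number $n'\le n$ after stage $s$. Suppose otherwise, and take the least such $n'$. The attack at $n'$ does not belong to a higher-priority strategy, because $n'\ge\rho$. It does not belong to a lower-priority strategy either: their earlier attacks were cancelled at stage $s$, and afterwards $n'<u\le\rho_e$ prevents them from opening one at $n'$. So it belongs to $\Strat_e$. By the minimality of $n$ and $n'$, no move is made below $n'$ after stage $s$. The completed attack therefore stays live and ahead forever, and $\Strat_e$ is never ready again. This contradiction proves the claim.

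Consequently, no move at all is made below $n$ after stage $s$. The pair $(\gamma(n),K(n))$ is the same at stage $t$ as it was when $k$ was certified, so $\chi_e$ has halted on it. Since $\rho\le n<\rho_e$, the strategy $\Strat_e$ opens an attack at $n$ at stage $t$. This attack stays live forever. As $\Strat_e$ is ready infinitely often, its set $W$ is nonempty. Find $t'\ge t$ with $W_{t'}\ne\emptyset$. If $k$ entered $A$ after stage $t'$, then Step~2 would make a second move at some $n'\le n$, contrary to the claim. Hence $A(k)=A_{t'}(k)$.

This procedure consults only $C\res u$, where $u$ is computable from $k$. That contradicts $A\not\le_\wtt C$. \qed
\end{proof}

\begin{lemma}
If $\chi_e$ is total, then $B$ wins one of its challenges.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:finite}, $k_e$ and $\rho_e$ reach limits, so $\Strat_e$ opens finitely many attacks. The computation $\Psi^{C_s}(k_e)$ and the pairs $(\gamma(n),K(n))$ stabilize. Hence the last two conditions for readiness hold at all large stages. The status of each attack also stabilizes. If no attack were permanently live and ahead, then $\Strat_e$ would be ready at all large stages. Some $\Strat_{e'}$ with $e'\le e$ would then certify infinitely often.

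So some attack, say with challenge $(y,m,W)$ at $(j,K)$, is permanently live and ahead. After it is opened, no move is made on a lower block, and all moves on higher blocks occur above $m$. Thus $B\cap[0,h_j)=K$ and $[h_{j+1},m]\subseteq B$. If the attack is completed, then $B\cap I_j=\{x\}$ with $x\in W$. If not, then $W=\emptyset$ and $B\cap I_j=\{y\}$. \qed
\end{proof}

\begin{lemma}
$B$ is a repair. If all blocks have three elements, it is q-dialectical.
\end{lemma}

\begin{proof}
We enumerate conflicts as the moves are made. Consider a move on $I_j$, and let $K$ be the part of the current set below $I_j$.
\begin{itemize}
\item At a first move, enumerate $K\cup\{h_j\}$, and $K\cup\{x,x'\}$ for all distinct options $x,x'$ of $I_j$.
\item At a second move, enumerate $K\cup\{y\}$, where $y$ is the discarded option.
\end{itemize}
If a move is later made on a lower block, then $K\not\subseteq B$ by Lemma~\ref{lem:noreturn}. Otherwise $K=B\cap[0,h_j)$, and $B\cap I_j$ consists of a single option, which is not a discarded one. In both cases, $B$ contains none of these conflicts.

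If $z\in I_j\setminus B$, then a move was made on $I_j$, and no move on a lower block followed the first move on $I_j$. So $B\cup\{z\}$ contains a conflict enumerated at that first move. Hence $B$ is a repair, however the conflicts are labelled.

Now let $I_j=\{3j,3j+1,3j+2\}$. Take the list $a_n=n$ and $r(x)=x+2$. Label $K\cup\{3j\}$ with $\ce$ if the first move on $I_j$ is to $3j+2$. Label all other conflicts with $\bot$.

Assume inductively that the first $3j$ positions settle and that $L_{3j}=B\cap[0,3j)$. Write $a,b,c$ for $3j,3j+1,3j+2$. By the above, the only conflicts contained in $L_{3j}\cup I_j$ come from moves on $I_j$ that are not followed by a move on a lower block. If there are none, then $I_j\subseteq B$, and the next three positions settle on $(a,b,c)$. Otherwise they settle as follows.
\[
\begin{array}{l|c|c|c|c}
\text{moves on }I_j\ &\ b\ &\ b\text{, then }c\ &\ c\ &\ c\text{, then }b\\ \hline
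\text{final entries}\ &\ (\ast,b,\ast)\ &\ (\ast,\ast,c)\ &\ (c,\ast,c)\ &\ (\ast,b,\ast)
\end{array}
\]
In the first two cases, $a$ is excised. In the last two, it is replaced by $c$, which in the last case is then excised. In every case, $L_{3j+3}=B\cap[0,3j+3)$. \qed
\end{proof}

This completes the proof of Proposition~\ref{prop:game}.

\subsection{Where contradictions are needed}\label{sec:apply}

\begin{proposition}\label{prop:pq}
$\cP(\dg)\ne\cQ(\dg)$ and $\cQ(\dg)\ne\cR(\dg)$.
\end{proposition}

\begin{proof}
For the first statement, take $B$ from Proposition~\ref{prop:game} with blocks of size three, and suppose that $B=B_\Lambda$ for a p-dialectical system $\Lambda$. For the second, take $B$ with blocks of size $|I_j|=h_j+4$, and suppose that $B=B_\Lambda$ for a q-dialectical system $\Lambda$. In each case we define a challenger none of whose challenges $B$ wins. The list $(a_i)$, the function $r$, and consistency all refer to $\Lambda$.

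Given $(j,K)$, let $E=[0,h_j]\setminus K$. Let $N$ be least such that $a_N$ is an option of $I_j$. For $i\le N$, let $z_i$ be the first term of $a_i,r(a_i),r^2(a_i),\ldots$ outside $E$. It exists because these terms are distinct and $E$ is finite. Note that $z_N=a_N$, and that any $z_i\in I_j$ is an option. Put
\[
S=\{z_i:i\le N\}\setminus I_j .
\]
In the p-dialectical case, let $X=\{z_i\}$ for the least $i$ with $z_i\in I_j$. In the q-dialectical case, let $X=\{z_i:i\le N\}\cap I_j$. Here $X\subseteq\{a_N\}\cup r(E)$, so $|X|\le h_j+2$. In both cases, $I_j$ has an option $y\notin X$. The challenge is $(y,m,W)$, where $m=\max(S\cup\{0\})$ and
\[
W=\{x\in X: S\cup\{x\}\text{ is inconsistent}\}.
\]

Suppose that $B$ wins this challenge. Then $E\cap B=\emptyset$ and $S\subseteq B$. Let $i\le N$ be least such that $z_i$ lies in $I_j$ and is tested at $i$. Such an $i$ exists, since $N$ qualifies. By Lemma~\ref{lem:run}, tested members of $E$ are rejected and tested members of $S$ are kept. So each position $i'<i$ settles either on $\ast$ or on $z_{i'}\in S$, and therefore $L_i\subseteq S$. Also $z_i\in X$. In the p-dialectical case this is because there is no excision, so every $z_{i'}$ is tested at $i'$.

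If $W=\emptyset$ and $B\cap I_j=\{y\}$, then $z_i\notin B$. Hence $L_i\cup\{z_i\}$ is inconsistent, which puts $z_i$ in $W$. If instead $B\cap I_j=\{x\}$ with $x\in W$, then $B$ contains the inconsistent set $S\cup\{x\}$. Both are impossible. \qed
\end{proof}

Lemma~\ref{lem:incl} and Propositions~\ref{prop:dp} and~\ref{prop:pq} prove Theorem~\ref{thm:main}(2).

\subsection{Strong contiguity}\label{sec:degrees}

We now prove Theorem~\ref{thm:degrees}. All three conditions hold for $\mathbf0$, so assume $\dg\ne\mathbf0$. Clearly (2) implies (1).

Assume (1), and let $X\in\dg$. The set $X\oplus(\nat\setminus X)$ is a repair, with conflicts $\{2n,2n+1\}$. By Theorem~\ref{thm:main} it is d-dialectical. By Lemma~\ref{lem:tt}, $X$ is therefore tt-equivalent to a c.e.\ set, which proves (3). Since the c.e.\ sets in $\dg$ are all wtt-equivalent, (2) follows as well.

Finally, assume that (1) fails. Take $B\in\dg$ from Proposition~\ref{prop:game} with blocks of size three. Suppose that $V$ is c.e.\ and that $\Phi,\Theta$ are tt-reductions with $\Phi^B=V$ and $\Theta^V=B$. We again define a challenger.

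Given $(j,K)$, let $b,c$ be the options of $I_j$. For $x\in\{b,c\}$, let $B_x=K\cup\{x\}\cup[h_{j+1},\infty)$. Let $w$ bound the use of $\Theta$ on input $b$, and let $m$ bound the use of $\Phi$ on inputs below $w$. If $B$ wins a challenge at $(j,K)$ with bound $m$, and $B\cap I_j=\{x\}$, then $V\res w=\Phi^{B_x}\res w$.
\begin{itemize}
\item \emph{Case 1: $\Phi^{B_b}$ and $\Phi^{B_c}$ differ at some $v<w$.} Name the options $x,y$ so that $\Phi^{B_y}(v)=1$ and $\Phi^{B_x}(v)=0$. Issue $(y,m,W)$, where $W=\{x\}$ if $v\in V$, and $W=\emptyset$ otherwise. Either way of winning gives $\Phi^B(v)\ne V(v)$.
\item \emph{Case 2: they agree below $w$.} Then $\Theta$ gives the same output on input $b$ from both of these oracles. Let $y=b$ if that output is $0$, and $y=c$ otherwise. Issue $(y,m,\emptyset)$. Winning gives $\Theta^V(b)\ne B(b)$.
\end{itemize}
So $B$ wins none of these challenges, contrary to Proposition~\ref{prop:game}. Hence (3) fails. This proves Theorem~\ref{thm:degrees} and answers Question~\ref{q:Downey} affirmatively.

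\section{Discussion}\label{sec:discussion}

The advantage of replacement over excision and the further advantage of having both were established by quite different constructions. Theorem~\ref{thm:main} shows that they occur in exactly the same nonzero c.e.\ degrees. It also shows that, in each of these degrees, the two operations together still miss some repair. By Theorem~\ref{thm:AF}, the degrees in question can be recognized from the ordering of the c.e.\ degrees alone.

\begin{corollary}
A nonzero c.e.\ degree contains a q-dialectical set that is not p-dialectical if and only if it is the top of a lattice embedding of $N_5$ into the c.e.\ degrees.
\end{corollary}

In the other direction, the theorem of Ladner and Sasso shows that below every nonzero c.e.\ degree there is a nonzero one in which Magari's original systems reach every repair. This applies in particular to completions of theories, the subject of \cite{dial3}. Below, theories are taken in classical propositional or first-order logic over a computable language.

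\begin{corollary}
A nonzero c.e.\ degree is contiguous if and only if every complete consistent theory of that degree results from applying Lindenbaum's construction to some c.e.\ subtheory along some computable list of the sentences.
\end{corollary}

\begin{proof}
A complete consistent theory is a repair, so it is d-dialectical if its degree is contiguous. For each finite set that is inconsistent in the resulting system, take the negation of its conjunction as an axiom. These axioms generate a c.e.\ subtheory. Lindenbaum's construction over this subtheory, along the list of the system, returns the given theory.

Conversely, any theory produced by such a construction is d-dialectical. Every set $X$ is tt-equivalent to the complete propositional theory in which the $n$th variable is true exactly when $n\in X$. Now apply Lemma~\ref{lem:tt} and Theorem~\ref{thm:degrees}. \qed
\end{proof}

The collapse in Theorem~\ref{thm:main}(1) allows the agent to change both its list and its consequence operator. For applications in which the logic is prescribed, it would be useful to know which repairs can be reached when only the list and the replacement function may vary. Our results leave that question open.

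\end{document}
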